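\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qd}{Q^{\mathrm{drop}}}
\newcommand{\dn}{\downarrow}
\newcommand{\up}{\uparrow}

\title{\LARGE \bf
Exact Convergence Criteria under Drainability Guardrails and Stale Congestion Readings in Multi-Tenant GPU Cloud Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backlog of a shared Graphics Processing Unit (GPU) platform regulates its own input, because tenants submit less work when they see congestion. For a fixed price--capacity pair that meets a drainability guardrail, Yan, Yorulmaz, Zhou, and Ba\c{s}ar proved that the backlog converges globally if the epoch length times the Lipschitz constant of demand is at most one. We replace this condition by one that is necessary and sufficient. Our main theorem allows all epoch lengths up to $\Delta$, all backlog readings up to $\tau$ epochs old, and vanishing disturbances. A positive operating point attracts all such trajectories exactly when a monotone scalar map, built from the given demand curve, has no positive fixed point. For fresh readings the criterion becomes an explicit inequality, which is necessary already for the original constant-epoch recursion. For every $\tau$, the right slope of demand at a positive operating point determines the threshold epoch length within a factor $2e$, and we find the optimal certificate based on that slope. The method also gives the smallest interval that attracts the backlog when the pair switches freely within a compact set whose drainability slack exceeds the disturbance bound.
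\end{abstract}

\section{Introduction}
\label{sec:intro}

A GPU cloud platform can meet its latency targets only if its backlog is predictable. When tenants react to congestion, the backlog is part of a feedback loop. A long queue suppresses submissions, the queue drains, and the tenants return. If they react too strongly, or too late, this cycle may never end.

Yan, Yorulmaz, Zhou, and Ba\c{s}ar \cite{yan} model the loop as a Stackelberg game and identify a drainability guardrail: capacity must exceed the demand of delay-insensitive tenants. Their main theorem shows that, for a fixed price and capacity, the guardrail and the bound $\Delta L\le1$ imply global convergence. Here $\Delta$ is the epoch length and $L$ is the Lipschitz constant of demand. The theorem assumes that tenants see the current backlog.

The constant $L$ is the slope of demand at an empty queue, which may be far from where the platform operates. As a result, the bound fails for some guarded pairs in the baseline instance of \cite{yan}. This leaves open which guarded pairs actually converge, and how the answer changes when tenants act on old information.

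We answer these questions by computing the largest overshoot that can follow an excursion of a given size. Among all patterns of stale readings and epoch lengths, the worst case lies in a one-parameter family. Composing the downward and upward overshoots gives a scalar return map. Its largest fixed point bounds every oscillation, and the bound is attained.

\addvspace{0.5\baselineskip}
\noindent\textbf{Related Work.}\hspace{0.5em}
The backlog recursion is a projected gradient iteration, as in dual flow control \cite{low}, so the improvement to $\Delta L<2$ is standard. Coppel \cite{coppel} showed that all orbits of a continuous map of a compact interval converge if and only if the map has no two-cycle. For smooth strictly convex functions of one variable, Meng et al.\ \cite{meng25} link the absence of two-cycles to a decreasing gradient norm. Theorem~\ref{thm:fresh} uses this idea, and Corollary~\ref{cor:mobius} uses enveloping by linear fractional functions, as in \cite{cull,ltt}. For one-dimensional logistic-type losses, \cite{meng24} proves convergence up to the reciprocal curvature at the minimizer and builds cycles beyond it by adding a kick. Theorem~\ref{thm:slope} adapts that construction and treats every staleness bound. Its constant is the classical nonoscillation constant \cite{gl}; for links between nonoscillation and attractivity, see \cite{gyori}.

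The work closest to our main theorem descends from the $3/2$ theorems of Myshkis, Wright, and Yorke \cite{yorke}. Liz, Tkachenko, and Trofimchuk \cite{ltt} bound oscillations by scalar maps obtained from solutions with constant history, and we follow this strategy. Discrete-time conditions appear in \cite{exy,tt,ntt}; those of \cite{ntt} are sharp for the class of equations with a given linear envelope. For an individual nonlinearity, such envelope conditions are only sufficient. Our criterion is exact for each demand curve and includes the reflection at an empty queue. Liz and R\"ost \cite{lr} find sharp attracting intervals for certain unimodal delay equations, uniformly over all delays, whereas ours are sharp for a prescribed staleness bound.

\addvspace{0.5\baselineskip}
\noindent\textbf{Contributions.}\hspace{0.5em}
Our results, all under the guardrail, are as follows.
\begin{itemize}[leftmargin=2em]
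\item We characterize global convergence under epochs of length at most $\Delta$ and readings at most $\tau$ epochs old (Theorem~\ref{thm:main}). If the criterion fails, there is a periodic trajectory. It uses at most two shortened epochs per period, or none if one more epoch of staleness is allowed.
\item We give the exact step-size range for the recursion of \cite{yan} (Theorem~\ref{thm:fresh}). It can exceed the range $\Delta L\le 1$ by an arbitrarily large factor.
\item For a positive operating point, we give the optimal certificate that uses only the right slope of demand there (Theorem~\ref{thm:slope}).
\item For time-varying pairs and disturbances smaller than the drainability slack, we find an attracting interval that is minimal when the pair can switch freely (Theorem~\ref{thm:band}).
\end{itemize}

\section{Model and Problem Formulation}
\label{sec:model}

\subsection{Demand Response and Operating Point}
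We use the demand model of \cite{yan}. There are finitely many tenant types, and type $k$ has mass $\rho_k\ge0$, utility weight $w_k>0$, and delay coefficient $\delta_k\ge0$. The platform posts a price $P>0$ and runs capacity $S\ge0$. Put $\sigma:=S\mu+\epsilon$, where $\mu>0$ is the service rate and $\epsilon>0$ is a constant. The best response of type $k$ to a backlog $Q\ge0$ is
\[
\lambda_k^\ast(Q)=\Big[\frac{w_k}{P+\delta_kQ/\sigma}-1\Big]_+ ,
\]
where $[x]_+:=\max\{x,0\}$. The excess demand is
\[
f(Q)=f_{P,S}(Q):=\sum_k\rho_k\lambda_k^\ast(Q)-S\mu .
\]
Let $\Lambda_0(P)$ be the total demand of the types with $\delta_k=0$. The drainability guardrail of \cite{yan} is
\begin{equation}
\varepsilon=\varepsilon(P,S):=S\mu-\Lambda_0(P)>0,
\label{eq:guard}
\end{equation}
and we assume it for every fixed pair considered below.

Let $I:=\{k:\rho_k>0,\ \delta_k>0,\ w_k>P\}$. For $k\in I$, put $\beta_k:=\sigma P/\delta_k$ and $q_k:=\sigma(w_k-P)/\delta_k$. Then
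\begin{equation}
f(Q)=-\varepsilon+\sum_{k\in I}\rho_k\Big[\frac{q_k+\beta_k}{Q+\beta_k}-1\Big]_+ .
\label{eq:f}
\end{equation}
Write $\Qd:=\max_{k\in I}q_k$, with $\Qd:=0$ if $I$ is empty. By \eqref{eq:f}, $f$ is continuous and convex, strictly decreasing on $[0,\Qd]$, and equal to $-\varepsilon$ afterwards. If $f(0)>0$, the \emph{operating point} $Q^\ast\in(0,\Qd)$ is the unique zero of $f$. Otherwise $Q^\ast:=0$, and $f<0$ on $(0,\infty)$.

The recursion studied in \cite{yan} is
\begin{equation}
Q_{t+1}=F(Q_t):=[Q_t+\Delta f(Q_t)]_+ .
\label{eq:orig}
\end{equation}
Theorem~1 of \cite{yan} states that $Q_t\to Q^\ast$ for every $Q_0\ge0$ if $\Delta L\le1$, where $L=-f'(0+)$ is the Lipschitz constant of $f$.

\subsection{Stale Readings and Irregular Epochs}
Fix an integer $\tau\ge0$, and let the \emph{window} $W_t$ be the smallest interval containing $Q_{t-\tau},\dots,Q_t$. Suppose that each type submits a rate between the least and the greatest of its best responses to these backlogs. This covers type-dependent and time-varying lags, as well as moving averages. By the intermediate value theorem, the excess demand then equals $f(\widehat Q_t)$ for a single \emph{reading} $\widehat Q_t\in W_t$. We therefore consider
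\begin{equation}
Q_{t+1}=\big[Q_t+\Delta_t\big(f(\widehat Q_t)+\xi_t\big)\big]_+,\qquad t\ge0,
\label{eq:rec}
\end{equation}
with arbitrary $Q_{-\tau},\dots,Q_0\ge0$, disturbances $\xi_t$, and
\begin{equation}
\widehat Q_t\in W_t,\qquad 0<\Delta_t\le\Delta,\qquad \textstyle\sum_t\Delta_t=\infty .
\label{eq:adm}
\end{equation}

\begin{definition}[Convergent pair]
A \emph{$(\Delta,\tau)$-trajectory} is a solution of \eqref{eq:rec}--\eqref{eq:adm} with $\xi_t\to0$. The pair $(P,S)$ is \emph{$(\Delta,\tau)$-convergent} if every such trajectory tends to $Q^\ast$. The supremum of the values $\Delta$ with this property is denoted by $\Delta_\tau^\ast$.
\end{definition}

The property persists when $\Delta$ decreases. Every solution of \eqref{eq:orig} is a $(\Delta,0)$-trajectory.

\section{Fixed-pair recursion and worst-case overshoot}
\label{sec:fixed}

We begin with a single passage through the operating point and determine how far it can overshoot. Two such passages give the convergence criterion. We then make the criterion explicit for fresh readings and derive a certificate from the local slope.

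\subsection{Sweeps and Maximal Overshoot}

\begin{definition}[Sweep]
A \emph{speed} is a continuous non-decreasing function $\phi:\R\to\R_+$ with $\phi(y)=0$ if and only if $y\le0$. The \emph{sweep} with amplitude $a\ge0$ and phase $\theta\in[0,1]$ is the sequence
\begin{gather*}
y_t=a\quad(t\le0),\qquad y_1=a-\theta\phi(a),\\
y_{t+1}=y_t-\phi(y_{t-\tau})\quad(t\ge1).
\end{gather*}
It is non-increasing; let $y_\infty(a,\theta)$ be its limit. The \emph{overshoot} is
\[
R_\phi(a):=\sup_{0\le\theta\le1}\big(-y_\infty(a,\theta)\big).
\]
\end{definition}

\begin{lemma}
\label{lem:sweep}
The limit $y_\infty$ is finite and nonpositive, and it is reached in finitely many steps if it is negative. The map $R_\phi:\R_+\to\R_+$ is continuous with $R_\phi(0)=0$, and the supremum is attained at a phase $\theta>0$.
\end{lemma}
\begin{proof}
If $y_s\le0$, the sweep is constant from time $s+\tau$ on. Hence at most $\tau+1$ nonzero steps end in $(-\infty,0]$. Suppose that $y_{N-\tau}\le\eta$, where $N\ge0$ and $\eta\ge0$. Then $y_N\le\eta$, and every later step has size at most $\phi(\eta)$, so
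\begin{equation}
0\le y_N-y_\infty\le\eta+(\tau+1)\phi(\eta).
\label{eq:tail}
\end{equation}
Taking $N=0$ and $\eta=a$ shows that $y_\infty$ is finite. The recursion then gives $\phi(y_\infty)=0$, so $y_\infty\le0$.

Given $(a,\theta)$ and $\eta>0$, choose $N$ with $y_{N-\tau}<\eta$. Each $y_t$ is continuous in $(a,\theta)$, so \eqref{eq:tail} holds on a neighborhood of $(a,\theta)$. Its right side vanishes as $\eta\to0$, which proves that $y_\infty$ is continuous. Thus the supremum is attained and $R_\phi$ is continuous. The sweep with $\theta=0$ is a time shift of the one with $\theta=1$, and the sweep with $a=0$ is identically zero.
\end{proof}

The next lemma shows that sweeps are extremal. The sequence $b$ represents a trajectory read backwards from a low point. The proof uses the greatest-element argument behind Tarski's fixed-point theorem \cite{tarski}.

\begin{lemma}
\label{lem:extremal}
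Let $a\ge0$ and $m>0$. Suppose that $(b_j)_{j\ge0}$ satisfies
\begin{equation}
b_0=-m,\quad b_j\le a,\quad b_{j+1}\le b_j+\phi(b_{j+\tau+1})
\label{eq:back}
\end{equation}
for all $j$, and that $b_j>-m$ for some $j$. Then $m\le R_\phi(a)$. Moreover, $R_\phi$ is non-decreasing.
\end{lemma}
\begin{proof}
Let $p$ be the pointwise supremum of all sequences satisfying \eqref{eq:back}. Since $\phi$ is non-decreasing, $p$ also satisfies \eqref{eq:back}. We claim that
\begin{equation}
p_{j+1}=\min\{a,\ p_j+\phi(p_{j+\tau+1})\},\qquad j\ge0 .
\label{eq:tight}
\end{equation}
Otherwise, raise one entry $p_{j+1}$ to this minimum. Its own two upper bounds remain valid, and it enters the other constraints only through non-decreasing right sides. This contradicts the maximality of $p$.

By \eqref{eq:tight}, $p$ is non-decreasing. It is not constant because $p\ge b$, so $\phi(p_i)>0$ for some $i$. From index $i$ on, each step either reaches $a$ or adds at least $\phi(p_i)$. Hence there is a first index $N\ge1$ with $p_N=a$.

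Put $y_t:=p_{N-t}$ for $t\le N$. Then $y_t=a$ for $t\le0$, and \eqref{eq:tight} with $j=N-1$ gives $0<a-y_1\le\phi(a)$. For $1\le t<N$ we have $y_t<a$, so \eqref{eq:tight} with $j=N-t-1$ gives $y_t=y_{t+1}+\phi(y_{t-\tau})$. Thus $y$ is an initial part of a sweep with amplitude $a$, and $y_N=-m$. Therefore $m\le R_\phi(a)$.

Finally, let $0\le a'\le a$ with $m:=R_\phi(a')>0$. By Lemma~\ref{lem:sweep}, some sweep $y'$ with amplitude $a'$ has $y'_{N'}=-m$ at a finite time $N'$. Applying the first part to $b_j:=y'_{N'-j}$ gives $R_\phi(a')\le R_\phi(a)$.
\end{proof}

We now transfer this bound to limits of trajectories. Write $\bar z_t:=\max_{0\le j\le\tau}z_{t-j}$. The term $[z_t]_+$ below accounts for the reflection at an empty queue.

\begin{lemma}
\label{lem:limit}
Let $g:\R\to\R$ be continuous and non-increasing, with $yg(y)<0$ for $y\ne0$, and put $\phi:=[-g]_+$. Let $\gamma_t\in(0,1]$, $\sum_t\gamma_t=\infty$, and $0\le e_t\to0$. Suppose that, for all large $t$,
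\begin{equation}
z_{t+1}\ge\min\big\{[z_t]_+,\ z_t+\gamma_t\big(g(\bar z_t)-e_t\big)\big\}.
\label{eq:ineq}
\end{equation}
If $\limsup z_t\le a$ for some $a\in\R_+$, then $\liminf z_t\ge-R_\phi(a)$.
\end{lemma}
\begin{proof}
Suppose that $z_t\le-m$ infinitely often, where $m>R_\phi(a)$. For all large $t$, the inequality $\bar z_t\le-m/2$ implies
\begin{equation}
z_{t+1}\ge\min\{0,\ z_t+\tfrac12\gamma_tg(-m/2)\}\ge z_t .
\label{eq:restore}
\end{equation}
Since $\sum_t\gamma_t=\infty$, it follows that $z_s>-m/2$ infinitely often. After any large such $s$, let $t$ be the first time with $z_t\le-m$. Then $z_t<z_{t-1}$, so \eqref{eq:restore} forces $\bar z_{t-1}>-m/2$. We obtain times $t_n\to\infty$ with $z_{t_n}\le-m$ and $\bar z_{t_n-1}>-m/2$.

For fixed $j$ and large $n$, put
\[
b_j^n:=\max\{-m,z_{t_n},z_{t_n-1},\dots,z_{t_n-j}\}.
\]
Then $b_0^n=-m$ and $b_{\tau+1}^n>-m/2$. By \eqref{eq:ineq}, $z_t\le z_{t+1}+\phi(\bar z_t)+e_t$. Taking $t=t_n-j-1$ gives
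\[
b_{j+1}^n\le b_j^n+\phi(b_{j+\tau+1}^n)+e_{t_n-j-1}.
\]
Also $b_j^n\ge-m$ and $\limsup_nb_j^n\le a$. A diagonal subsequence therefore converges pointwise to a solution $b$ of \eqref{eq:back} with $b_{\tau+1}\ge-m/2$. Lemma~\ref{lem:extremal} yields $m\le R_\phi(a)$, a contradiction.
\end{proof}

\subsection{Return Map and Global Convergence}
For $Q^\ast>0$, define two speeds by
\[
\phi_\dn(y):=-\Delta f(Q^\ast+y),\quad
\phi_\up(y):=\Delta f([Q^\ast-y]_+)
\]
for $y\ge0$, and by zero for $y<0$. Let $R_\dn$ and $R_\up$ be their overshoots. The \emph{return map} is
\[
H(a):=R_\up\big(\min\{Q^\ast,R_\dn(a)\}\big),\qquad a\ge0 .
\]
It is continuous, non-decreasing, and bounded by $a_0:=R_\up(Q^\ast)$. Hence the iterates $a_{n+1}:=H(a_n)$ decrease to a fixed point $a^\ast\ge0$. If $a\le H(a)$, induction gives $a\le a_n$ for all $n$, so
\begin{equation}
a\le H(a)\ \Longrightarrow\ a\le a^\ast .
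\label{eq:greatest}
\end{equation}
In particular, $a^\ast$ is the largest fixed point. Put $m^\ast:=\min\{Q^\ast,R_\dn(a^\ast)\}$. Lemmas~\ref{lem:sweep}--\ref{lem:limit} now give the main result.

\begin{theorem}[Exact criterion for global convergence]
\label{thm:main}
Assume \eqref{eq:guard}, and let $\Delta>0$ and $\tau\ge0$. If $Q^\ast=0$, the pair is $(\Delta,\tau)$-convergent. If $Q^\ast>0$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Every $(\Delta,\tau)$-trajectory satisfies
\[
Q^\ast-m^\ast\le\liminf Q_t\le\limsup Q_t\le Q^\ast+a^\ast .
\]
\item If $a^\ast>0$, a periodic $(\Delta,\tau)$-trajectory with $\xi_t\equiv0$ attains both bounds. It has $\Delta_t=\Delta$ in all but at most two epochs per period. The same sequence is a $(\Delta,\tau+1)$-trajectory with $\Delta_t\equiv\Delta$.
\item The pair is $(\Delta,\tau)$-convergent if and only if $a^\ast=0$, that is, if and only if $H(a)<a$ for all $a>0$.
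\end{enumerate}
\end{theorem}
\begin{proof}
Put $\gamma_t:=\Delta_t/\Delta$ and $e_t:=\Delta|\xi_t|$, and suppose first that $Q^\ast>0$.

(a) Let $M:=[\limsup(Q_t-Q^\ast)]_+$ and $m:=[\limsup(Q^\ast-Q_t)]_+\le Q^\ast$. The sequence $z_t:=Q^\ast-Q_t$ satisfies \eqref{eq:ineq} with $g(y):=-\Delta f([Q^\ast-y]_+)$. Indeed, if $Q_{t+1}>0$ this follows from $\widehat Q_t\ge Q^\ast-\bar z_t$, and otherwise $z_{t+1}=Q^\ast\ge[z_t]_+$. Lemma~\ref{lem:limit} gives $M\le R_\up(m)<\infty$.

Likewise, $z_t:=Q_t-Q^\ast$ satisfies \eqref{eq:ineq} with $g(y):=\Delta f([Q^\ast+y]_+)$, because the projection can only increase $Q_{t+1}$. Hence $m\le\min\{Q^\ast,R_\dn(M)\}$ and $M\le H(M)$. By \eqref{eq:greatest}, $M\le a^\ast$, and therefore $m\le m^\ast$.

(b) Since $a^\ast=R_\up(m^\ast)>0$, we have $m^\ast>0$. Take a maximizing sweep $y$ for $R_\dn(a^\ast)$ with phase $\theta>0$. By Lemma~\ref{lem:sweep}, there is a first time $N$ with $y_N\le-m^\ast$. For $0\le t<N$ we have $y_{t-\tau}>0$, since otherwise the sweep would already have stopped above $-m^\ast$.

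Start from $Q_0=Q^\ast+a^\ast$. Use the epoch lengths $\theta\Delta,\Delta,\dots,\Delta$ and the readings $\widehat Q_t=Q_{\max\{0,t-\tau\}}$. Then $Q_t=Q^\ast+y_t$ for $0\le t<N$, and $Q_N=[Q^\ast+y_N]_+$. Either $m^\ast=R_\dn(a^\ast)$ and $y_N=-m^\ast$, or $m^\ast=Q^\ast$ and $Q_N=0$. In both cases $Q_N=Q^\ast-m^\ast$.

In the same way, a maximizing sweep for $R_\up(m^\ast)=a^\ast$ leads from $Q^\ast-m^\ast$ back to $Q^\ast+a^\ast$. Neither passage reads a backlog from before its own start, so the two can be repeated periodically.

Now allow staleness $\tau+1$. At the start of a passage, the window still contains the reading of the preceding epoch, which lies on the other side of $Q^\ast$. The window thus contains the segment from $Q^\ast$ to $Q_t$, and hence a reading with $f(\widehat Q_t)=\theta f(Q_t)$. A full epoch with this reading replaces the shortened one.

(c) If $a^\ast=0$, then $m^\ast=0$. The claim follows from (a), (b), and \eqref{eq:greatest}.

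Finally, let $Q^\ast=0$. As in (a), $z_t:=-Q_t\le0$ satisfies \eqref{eq:ineq}, now with $g(y):=\min\{-\Delta f([-y]_+),-y\}$. Lemma~\ref{lem:limit} with $a=0$ gives $Q_t\to0$.
\end{proof}

For $Q^\ast>0$, the proof uses only that $f$ is continuous and non-increasing with a unique zero. It therefore applies beyond logarithmic utilities.

\subsection{Explicit Threshold for Fresh Readings}
For $\tau=0$, shortened epochs play no role and the criterion can be read from the inverse demand curve. Let $Q^\ast>0$ and $\bar u:=\min\{f(0),\varepsilon\}$. For $0<u\le\bar u$, let $Q_-(u)<Q^\ast<Q_+(u)$ be the unique points of $[0,\Qd]$ with $f(Q_\pm(u))=\mp u$. Define the continuous function
\[
h(u):=\frac{Q_+(u)-Q_-(u)}{u}.
\]

\begin{theorem}[Exact step-size range]
\label{thm:fresh}
Assume \eqref{eq:guard} and $Q^\ast>0$. The following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
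\item every solution of \eqref{eq:orig} converges to $Q^\ast$;
\item $\Delta<h(u)$ for all $u\in(0,\bar u]$;
\item the pair is $(\Delta,0)$-convergent.
\end{enumerate}
Thus $\Delta_0^\ast=\inf h$. If (ii) fails, \eqref{eq:orig} has a two-cycle.
\end{theorem}
\begin{proof}
Clearly (iii) implies (i). Suppose that (ii) fails. If $h(u)=\Delta$ for some $u$, then $F$ exchanges $Q_-(u)$ and $Q_+(u)$. Otherwise, continuity gives $h(\bar u)<\Delta$. Put $x:=Q_-(\bar u)$ and $y:=F(x)=x+\Delta\bar u>Q_+(\bar u)$. If $\bar u=\varepsilon$, then $f(y)=-\bar u$ and $F(y)=x$. If $\bar u=f(0)$, then $x=0$, and $f(y)\le-\bar u$ gives $F(y)=0$. In each case there is a two-cycle, so (i) implies (ii).

Suppose that (ii) holds and (iii) fails. By Theorem~\ref{thm:main}, there is an undisturbed periodic trajectory with values on both sides of $Q^\ast$. It never equals $Q^\ast$, since it would then stay there. A step that does not cross $Q^\ast$ moves towards it and does not increase $|f|$.

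Consider a crossing step, and put $u:=|f(Q_t)|$. If $|f(Q_{t+1})|\ge u$, then $u\le\bar u$ and the step covers $[Q_-(u),Q_+(u)]$. This gives $uh(u)\le|Q_{t+1}-Q_t|\le\Delta u$, contrary to (ii). Thus $|f|$ strictly decreases at every crossing, which contradicts periodicity.
\end{proof}

The form of \eqref{eq:f} gives a simple lower bound on $h$.

\begin{corollary}
\label{cor:mobius}
Assume \eqref{eq:guard} and $Q^\ast>0$. Put $\beta:=\min_{k\in I}\beta_k$ and $\kappa:=\varepsilon+\sum_{k\in I}\rho_k$. The pair is $(\Delta,0)$-convergent if
\begin{equation}
\Delta\kappa\le2(Q^\ast+\beta).
\label{eq:mobius}
\end{equation}
If $|I|=1$, this condition is also necessary, and $\Delta_0^\ast L=2(1+Q^\ast/\beta)^2$.
\end{corollary}
\begin{proof}
By \eqref{eq:f}, $(Q+\beta)(f(Q)+\kappa)$ equals
\[
\sum_{k\in I}\rho_k\max\Big\{Q+\beta,\ (q_k+\beta_k)\frac{Q+\beta}{Q+\beta_k}\Big\},
\]
which is non-decreasing in $Q$. Hence
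\[
(Q_-+\beta)(\kappa+u)\le(Q^\ast+\beta)\kappa\le(Q_++\beta)(\kappa-u).
\]
Since $u\le\varepsilon<\kappa$, we obtain
\[
h(u)\ge\frac{2\kappa(Q^\ast+\beta)}{\kappa^2-u^2}>\frac{2(Q^\ast+\beta)}{\kappa}.
\]
If $|I|=1$, the sum is constant on $[0,\Qd]$. The first bound on $h$ is then an equality, and $L=\kappa(Q^\ast+\beta)/\beta^2$. Let $u\to0$ and apply Theorem~\ref{thm:fresh}.
\end{proof}

For $I=\{k\}$ we have $1+Q^\ast/\beta=\rho_kw_k/(P\kappa)$. The gain over $\Delta L\le1$ is therefore unbounded as $w_k$ grows.

\subsection{An Optimal Operating-Point Certificate}
A platform may know its demand curve only near the operating point. For $Q^\ast>0$, put
\[
\ell:=-f'(Q^\ast+)>0,\qquad c_\tau:=\frac{\tau^\tau}{(\tau+1)^{\tau+1}},
\]
where $0^0=1$. Note that $c_\tau=\max_{0\le r\le1}r^\tau(1-r)$, with the maximum at $r=\tau/(\tau+1)$.

\begin{theorem}[Slope certificate]
\label{thm:slope}
Assume \eqref{eq:guard} and $Q^\ast>0$.
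\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\Delta\ell\le c_\tau$, the pair is $(\Delta,\tau)$-convergent.
\item If $\Delta\ell>2/(\tau+1)$, it is not. Hence $c_\tau\le\Delta_\tau^\ast\ell\le2/(\tau+1)<2e\,c_\tau$.
\item If $\Delta\ell>c_\tau$, one can add a single type, of possibly large mass and inactive on a neighborhood of $[Q^\ast,\infty)$, so that a nonconstant periodic trajectory exists. On it, $\Delta_t\equiv\Delta$, $\xi_t\equiv0$, the old types read $Q_{t-\tau}$, and the new type reads $Q_t$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Convexity gives $\phi_\dn(y)\le c_\tau y$ for $y\ge0$. Let $r:=\tau/(\tau+1)$. We show that every sweep for $\phi_\dn$ satisfies $y_{t+1}\ge ry_t\ge0$. This is clear for $t<0$. If it holds before time $t$, then $y_t\ge r^\tau y_{t-\tau}\ge0$, so
\[
y_{t+1}\ge y_t-(1-r)r^\tau y_{t-\tau}\ge ry_t .
\]
Thus $R_\dn\equiv0$ and $H\equiv0$, and Theorem~\ref{thm:main} applies.

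(b) As $u\to0$, we have $(Q_+(u)-Q^\ast)/u\to1/\ell$, while convexity gives $(Q^\ast-Q_-(u))/u\le1/\ell$. Hence $h(u)<(\tau+1)\Delta$ for small $u$. By Theorem~\ref{thm:fresh}, \eqref{eq:orig} with step $(\tau+1)\Delta$ has a two-cycle. Holding each reading for $\tau+1$ epochs of length $\Delta$ realizes this cycle. The last inequality in (b) is $(1+1/\tau)^\tau<e$ for $\tau\ge1$, and is trivial for $\tau=0$.

(c) Put $\phi:=\phi_\dn$, $v:=\Delta\varepsilon$, and $X:=\Qd-Q^\ast$. Then $\phi=v$ on $[X,\infty)$, and $\phi(x)/x\to\Delta\ell$ as $x\downarrow0$. We first find a solution of
\[
x_{t+1}=x_t-\phi(x_{t-\tau}),\qquad x_t=x_0-tv\ \ (t\le0),
\]
with $x_0\ge X$ that takes a negative value.

If $\tau=0$, then $x-\phi(x)<0$ for small $x>0$. By the intermediate value theorem, each $x>0$ has a preimage $x'\in(x,x+v]$ under $x\mapsto x-\phi(x)$, and $x'-x\ge\phi(x)$. Iterating backwards therefore reaches $[X,\infty)$.

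If $\tau\ge1$, take $x_0=X$ and suppose that all $x_t$ are positive. Then $x_t\downarrow0$. For some $\alpha>c_\tau$ and all large $t$, the ratios $r_t:=x_{t+1}/x_t\in(0,1)$ thus satisfy
\[
(1-r_t)\,r_{t-1}\cdots r_{t-\tau}\ge\alpha .
\]
Along a subsequence on which $r_t$ tends to $\bar r:=\limsup r_t$, we get $(1-\bar r)\bar r^\tau\ge\alpha$, which is impossible. So there is a first $s$ with $x_s\le0$, and $x_{s+1}<0$ because $x_{s-\tau}>0$.

Let $T$ be the first time with $x_T<0$, and put $Q_t:=[Q^\ast+x_t]_+$ for $t\le T$. Choose $q\in(Q_T,Q^\ast)$, and add a type with $\delta=1$ and $w=P+q/\sigma$. It is inactive at backlogs above $q$, so it does not affect the trajectory up to time $T$. In epoch $T$ it adds work $J$, and its mass can be chosen to give any $J>0$. For large $J$ and $0\le i\le\tau$,
\[
Q_{T+1+i}=Q_T+J+\Delta\sum_{j=0}^if(Q_{T-\tau+j})\ge\Qd,
\]
where $f$ refers to the old types. Choose such a $J$ with $Q_{T+1+\tau}=Q_0+nv$ for an integer $n\ge\tau$. In each of the next $n$ epochs, all readings are at least $\Qd$ and the backlog falls by $v$. The last $\tau+1$ backlogs are then $Q_0+\tau v,\dots,Q_0$, which is the initial history.
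\end{proof}

The type added in (c) changes neither $Q^\ast$ nor $\ell$, so $c_\tau$ cannot be increased. This remains true under the normalization $\sum_k\rho_k=1$ of \cite{yan}. Dividing $\rho_k$, $\delta_k$, $\mu$, and $\epsilon$ by the total mass, and multiplying $\Delta$ by it, leaves the recursion unchanged.

Part (a) also reaches instances outside the envelope conditions of \cite{exy,tt,ntt}. Adding a heavy type with $q_k=Q^\ast$ preserves $Q^\ast$ and $\ell$, so (a) still applies. It makes the left slope of $f$ at $Q^\ast$ arbitrarily steep, and with it the slope of every linear or linear fractional envelope.

\section{Guardrail-Aware Backlog Bounds for Dynamic Control}
\label{sec:dynamic}

We now let the leader vary the pair. Under \eqref{eq:adm}, consider
\begin{equation}
Q_{t+1}=\big[Q_t+\Delta_t\big(f_{P_t,S_t}(\widehat Q_t)+\xi_t\big)\big]_+ .
\label{eq:dyn}
\end{equation}
Only the backlog reading is stale; price and capacity are current. For $\tau=0$, $\Delta_t\equiv\Delta$, and $\xi_t\equiv0$, this is the backlog equation of the full model in \cite{yan}. The function $f_{P,S}(Q)$ is jointly continuous. On any compact set of pairs, it equals $-\varepsilon(P,S)$ beyond a common backlog level.

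\subsection{Actions That Settle}
\begin{corollary}
\label{cor:settle}
If $\xi_t\to0$ and $(P_t,S_t)$ tends to a $(\Delta,\tau)$-convergent pair $(P,S)$, then every solution of \eqref{eq:dyn} tends to the operating point of $(P,S)$.
\end{corollary}
\begin{proof}
By the two properties above, $f_{P_t,S_t}\to f_{P,S}$ uniformly on $\R_+$. Absorb the difference into $\xi_t$.
\end{proof}

This covers the provisioning frictions of \cite{yan} when the leader eventually holds its action fixed. No new requests then enter the setup pipeline, so the later increases of $S_t$ sum to at most the pending capacity, and $S_t$ converges. The criterion must be checked at the limiting capacity, which may differ from the target.

\subsection{Persistent Switching and Disturbances}
Let $\mathcal C\subset(0,\infty)\times\R_+$ be nonempty and compact, and let $d\ge0$ satisfy
\begin{equation}
\varepsilon(P,S)>d\quad\text{for all }(P,S)\in\mathcal C .
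\label{eq:robust}
\end{equation}
Define the envelopes
\[
\underline f:=\min_{\mathcal C}f_{P,S}-d,\qquad
\overline f:=\max_{\mathcal C}f_{P,S}+d .
\]
They are continuous, non-increasing, and eventually negative. By \eqref{eq:robust}, each $f_{P,S}\pm d$ is strictly decreasing near any of its zeros. Since the extrema are attained, each envelope has at most one zero.

If $\overline f(0)\le0$, the last paragraph of the proof of Theorem~\ref{thm:main} applies with $\overline f$ and gives $Q_t\to0$. Assume therefore that $\overline f$ has a zero $\overline Q>0$. Let $\underline Q$ be the zero of $\underline f$, or $0$ if there is none, and put $G:=\overline Q-\underline Q\ge0$.

In this subsection, $R_\dn$ and $R_\up$ denote the overshoots of the speeds given for $y\ge0$ by $-\Delta\underline f(\underline Q+y)$ and $\Delta\overline f([\overline Q-y]_+)$. If $\underline Q=0$, set $R_\dn:\equiv0$ instead. Put
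\[
\psi(a):=\min\{\underline Q,R_\dn(G+a)\},\quad H(a):=R_\up(G+\psi(a)).
\]
As before, the iterates of $H$ from $R_\up(\overline Q)$ decrease to the largest fixed point $a^\ast$, and \eqref{eq:greatest} holds. Let $m^\ast:=\psi(a^\ast)$.

\begin{theorem}[Smallest attracting interval]
\label{thm:band}
Assume \eqref{eq:robust} and $\overline f(0)>0$. Every solution of \eqref{eq:dyn} with $(P_t,S_t)\in\mathcal C$ and $|\xi_t|\le d$ for all large $t$ satisfies
\[
\underline Q-m^\ast\le\liminf Q_t\le\limsup Q_t\le\overline Q+a^\ast .
\]
If pairs, disturbances, readings, and epoch lengths can be chosen freely within these constraints and \eqref{eq:adm}, then both outer inequalities are equalities for some solution.
\end{theorem}
\begin{proof}
Let $M:=[\limsup(Q_t-\overline Q)]_+$ and $m:=[\limsup(\underline Q-Q_t)]_+\le\underline Q$. Apply Lemma~\ref{lem:limit} as in Theorem~\ref{thm:main}(a), first to $\overline Q-Q_t$ with $\overline f$. This gives $M\le R_\up(G+m)<\infty$. If $\underline Q>0$, apply it also to $Q_t-\underline Q$ with $\underline f$, which gives $m\le R_\dn(G+M)$. In either case $m\le\psi(M)$. Hence $M\le H(M)$, so $M\le a^\ast$ and $m\le m^\ast$.

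For sharpness, note that at any reading a suitable pair and disturbance realize either envelope. If $a^\ast>0$ and $m^\ast>0$, the construction in Theorem~\ref{thm:main}(b) applies with amplitudes $G+a^\ast$ and $G+m^\ast$. It gives a periodic solution through both endpoints. If $G=0$ and one of $a^\ast,m^\ast$ vanishes, then both do, and the interval is a point.

Suppose that $G>0$ and $m^\ast=0$, so that $a^\ast=R_\up(G)$. Let $0<\eta<G$. From any history, fresh readings and full epochs under $\underline f$ bring the backlog below $\underline Q+\eta$ in finite time; we use at least one such epoch. A finite part of a maximizing upward sweep then raises it to at least $\overline Q+R_\up(G-\eta)-\eta$. Repeat these two stages with $\eta\to0$. The full epochs ensure $\sum_t\Delta_t=\infty$, and continuity of $R_\up$ gives both equalities.

If $G>0$ and $a^\ast=0<m^\ast$, exchange the roles. Fresh readings under $\overline f$ bring the backlog above $\overline Q-\eta$, and a downward sweep lowers it to at most $[\underline Q-R_\dn(G-\eta)]_++\eta$. This level tends to $\underline Q-m^\ast$ as $\eta\to0$.
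\end{proof}

Outside its emergency branch, the action shield of \cite{yan} enforces $\Lambda_0(P_t)\le(1-\zeta)S_t\mu$ for a margin $\zeta\in(0,1)$. The pairs in $[P_{\min},P_{\max}]\times[0,S_{\max}]$ with this property form a compact set. It satisfies \eqref{eq:robust} whenever $d<\zeta\Lambda_0(P_{\max})/(1-\zeta)$. For such $d$, Theorem~\ref{thm:band} bounds the backlog under every shielded policy that uses the emergency branch finitely often. Provisioning frictions restrict switching, so the bound need not be attained in that model.

\section{The Baseline Instance}
\label{sec:baseline}

We evaluate the conditions above on the baseline of \cite{yan}, without simulation. There $\Delta=1$, $\sigma=0.8S+0.1$, $P\in[1,6]$, $S\in[0,4]$, and $\Lambda_0(P)=5.6/P-0.5$. The delay-sensitive types have
\begin{align*}
(w_k,\delta_k,\rho_k)={}&(24,4.5,0.10),\ (18,2.5,0.15),\\
&(16,1.5,0.15),\ (15,1.1,0.10).
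\end{align*}

\noindent\textbf{All guarded pairs converge.}
If $Q^\ast=0$, Theorem~\ref{thm:main} applies directly. Otherwise $\beta=2P\sigma/9$ and $\kappa=\sigma+0.9-5.6/P$, so
\[
\kappa-2\beta=\sigma(1-4P/9)+0.9-5.6/P .
\]
For $P\ge9/4$, this is at most $0.9-5.6/6<0$. For $P<9/4$, the bound $\sigma\le3.3$ shows that it is at most $4.2-(22P/15+5.6/P)$, which is negative by the arithmetic--geometric mean inequality. Hence \eqref{eq:mobius} holds. With fresh readings, the guardrail alone thus ensures convergence in this instance.

\noindent\textbf{Size of the improvement.}
Take $(P,S)=(1.6,4)$, for which $\varepsilon=0.2$ and $\sigma=3.3$. Here $L=22.8/(\sigma P^2)\approx2.70$, so both $\Delta L\le1$ and $\Delta L<2$ fail at $\Delta=1$. For $D=Q/\sigma\in[5.6,5.7]$,
\[
f=\frac{2.7}{1.6+2.5D}+\frac{2.4}{1.6+1.5D}+\frac{1.5}{1.6+1.1D}-0.6 .
\]
This expression changes sign on that interval, which gives $18.48<Q^\ast<18.81$ and $0.0268<\ell<0.0277$. Corollary~\ref{cor:mobius} and Theorem~\ref{thm:slope}(b) yield $56<\Delta_0^\ast<75$. The true threshold is more than $150$ times the bound $1/L\approx0.371$.

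\section{Conclusion and future work}
\label{sec:conclusion}
We have reduced global convergence of a guarded pair, under bounded staleness and bounded epoch lengths, to the absence of positive fixed points of a scalar map. For fresh readings, this gives the exact step-size range of the original recursion. The same overshoot analysis gives an optimal slope certificate and, under free switching, the smallest attracting interval.

Two questions remain open. For $\tau\ge1$ and epochs of exactly equal length, Theorem~\ref{thm:main} gives convergence for $\Delta<\Delta_\tau^\ast$ and a periodic trajectory for $\Delta>\Delta_{\tau-1}^\ast$, but it does not decide the range in between. It would also be useful to find the smallest attracting interval when provisioning frictions limit how fast capacity can change.

\begin{thebibliography}{99}
\bibitem{yan} J. Yan, A. E. Yorulmaz, H. Zhou, and T. Ba\c{s}ar, ``A Stackelberg game framework with drainability guardrails for pricing and scaling in multi-tenant GPU cloud platforms,'' arXiv:2604.16802, 2026.
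\bibitem{low} S. H. Low and D. E. Lapsley, ``Optimization flow control---I: Basic algorithm and convergence,'' \emph{IEEE/ACM Trans. Netw.}, vol. 7, pp. 861--874, 1999.
\bibitem{coppel} W. A. Coppel, ``The solution of equations by iteration,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 51, pp. 41--43, 1955.
\bibitem{meng25} S. Y. Meng, B. Goujaud, A. Orvieto, and C. De Sa, ``Gradient descent on logistic regression: Do large step-sizes work with data on the sphere?'' arXiv:2507.11228, 2025.
\bibitem{cull} P. Cull, ``Population models: Stability in one dimension,'' \emph{Bull. Math. Biol.}, vol. 69, pp. 989--1017, 2007.
\bibitem{ltt} E. Liz, V. Tkachenko, and S. Trofimchuk, ``Yorke and Wright 3/2-stability theorems from a unified point of view,'' arXiv:math/0210453, 2002.
\bibitem{meng24} S. Y. Meng, A. Orvieto, D. Y. Cao, and C. De Sa, ``Gradient descent on logistic regression with non-separable data and large step sizes,'' arXiv:2406.05033, 2024.
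\bibitem{gl} I. Gy\H{o}ri and G. Ladas, \emph{Oscillation Theory of Delay Differential Equations with Applications}. Oxford: Clarendon Press, 1991.
\bibitem{gyori} I. Gy\H{o}ri, ``Interaction between oscillations and global asymptotic stability in delay differential equations,'' \emph{Differential Integral Equations}, vol. 3, pp. 181--200, 1990.
\bibitem{yorke} J. A. Yorke, ``Asymptotic stability for one dimensional differential-delay equations,'' \emph{J. Differential Equations}, vol. 7, pp. 189--202, 1970.
\bibitem{exy} L. H. Erbe, H. Xia, and J. S. Yu, ``Global stability of a linear nonautonomous delay difference equation,'' \emph{J. Difference Equ. Appl.}, vol. 1, pp. 151--161, 1995.
\bibitem{tt} V. Tkachenko and S. Trofimchuk, ``Global stability in difference equations satisfying the generalized Yorke condition,'' \emph{J. Math. Anal. Appl.}, vol. 303, pp. 173--187, 2005.
\bibitem{ntt} O. I. Nenya, V. I. Tkachenko, and S. I. Trofimchuk, ``On sharp conditions for the global stability of a difference equation satisfying the Yorke condition,'' \emph{Ukrain. Mat. Zh.}, vol. 60, no. 1, 2008.
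\bibitem{lr} E. Liz and G. R\"ost, ``On the global attractor of delay differential equations with unimodal feedback,'' \emph{Discrete Contin. Dyn. Syst.}, vol. 24, pp. 1215--1224, 2009.
\bibitem{tarski} A. Tarski, ``A lattice-theoretical fixpoint theorem and its applications,'' \emph{Pacific J. Math.}, vol. 5, pp. 285--309, 1955.
\end{thebibliography}
\end{document}
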